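# How Much Does Boosting Improve a Histogram? The Learning Curve of Gradient Boosting Histogram Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Gradient Boosting Histogram Transform* (GBHT) of Cui, Hang, Wang and Lin estimates a density by the most likely convex combination of $T$ randomly rotated, stretched and translated histograms of bin width $h$. For base learners bounded above and below, we determine its excess risk at every smooth non-uniform density within those bounds. Up to logarithmic factors, it equals

$$
h^2T^{-\frac{d+1}{d}}+\frac{\min\{T,\,(nh^d)^{\frac{d}{2d+1}}\}}{nh^d}.
$$

The first term is a lower bound for every linear combination of the histograms, however it is fitted. With the best bin width, $T$ rounds of boosting multiply the effective sample size of the base learner by $T^{(d-1)/2}$, until the risk saturates at $n^{-(d+1)/(2d+1)}$. Hence boosting improves the rate of its base learner exactly when $d\ge2$, and it can improve the rate of plain averaging exactly when $d\ge4$.

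## 1 Introduction

Histograms are the simplest density estimators, but they make little use of smoothness. In dimension $d$, their squared error at a smooth non-uniform density is at best of order $n^{-2/(d+2)}$. A natural remedy is to combine many histograms built on different grids, either by averaging or by boosting.

Cui et al. (2021) proposed GBHT in order to explain why boosting helps in this problem. For densities in $C^{1,\alpha}$, they give an upper bound that is essentially $n^{-2(1+\alpha)/(4(1+\alpha)+d)}$, and note that it beats a single histogram when $d$ is large. Their proof uses the plain average of the histograms as the approximating function. It therefore does not separate the effect of fitting the histograms jointly from the effect of having many of them. It also leaves open how much each round contributes and where the improvement ends.

This paper answers these questions with matching upper and lower bounds. Our contributions are as follows.

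- We prove that no linear combination of $T$ random histogram transforms approximates a smooth non-constant function with squared error below $h^2T^{-(d+1)/d}$, up to logarithms. The coefficients are unrestricted, so the bound applies to every loss, step size and stopping rule. Convex combinations attain it.
- We determine the excess risk of GBHT jointly in $n$, $h$ and $T$. The lower bound holds at each fixed density, with probability tending to one.
- We deduce that GBHT saturates at $n^{-(d+1)/(2d+1)}$. In particular, tuning $h$ and $T$ cannot make it minimax optimal for smoothness above $(d+1)/2$.
- We compare boosting with averaging for every number of rounds. Averaging is better when $T$ is a small power of $n$. Boosting overtakes it only when $d\ge4$ and $T$ exceeds $n^{2d/((d-1)(d+4))}$.

## 2 Related Works

**Density Estimation.** Averaged shifted histograms are due to Scott (1985). López-Rubio (2013) added random rotations and stretchings, and Hang (2019) studied the rates of the resulting average. Kim et al. (2024) bound the Hellinger risk of maximum likelihood over scale mixtures of uniform densities on axis-parallel boxes. Their general theorem for convex classes gives upper bounds only. Our lower bound on the sample error compares the best likelihood inside and outside a small ball, an idea used by Chatterjee (2014) for least squares.

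**Boosting.** Boosting of mixture densities goes back to Li and Barron (2000), Ridgeway (2002) and Rosset and Segal (2003). Cai et al. (2020) boost histogram transforms for regression. We know of no earlier lower bound for GBHT with $T>1$.

**Random Features.** For $N$ half-space indicators, the squared error $N^{-(d+1)/d}$ and the critical smoothness $(d+1)/2$ appear in Siegel and Xu (2024) and Yang and Zhou (2023). X. Liu et al. (2025) attain this order, up to logarithms, with random features. Mao and Xu (2025) prove saturation on the sphere for antipodally quasi-uniform features, and Y. Liu et al. (2026) give configuration-dependent lower bounds on bounded domains. Those works concern ridge functions. Our cells have corners, and random grids contain nearly coincident faces, which we separate by giving the test functions of each grid their own width.

We also use the known difference between the $L_1$ and $L_2$ spherical averages of the Fourier transform of a polytope (Brandolini et al., 1997), and prove the versions we need. Our repeated corrections with fresh batches follow the golfing scheme of Gross (2011).

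## 3 Methodology

### 3.1 Notations

Let $\mathcal X=[0,1]^d$ with $d\ge1$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\mathcal X$ unless stated otherwise, $|A|$ is the volume of $A$, and $\hat u$ is the Fourier transform of $u$. Constants $c,C>0$, including exponents and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They may depend on $d$, on $f$, and on the numbers $\kappa,M$ below. They never depend on $n$, $h$ or $T$.

### 3.2 Negative Log Likelihood Loss

The sample $x_1,\dots,x_n$ is drawn independently from a distribution $\mathrm P$ with density $f$ on $\mathcal X$. Its empirical measure is $\mathrm P_n$. The excess risk of a density $g$ is $\mathcal E(g)=\mathrm P\log(f/g)$. Fix $M>1$. If the densities $f$ and $g$ take values in $[1/M,M]$, Taylor's formula gives

$$
\mathcal E(g)\asymp\|g-f\|_2^2. \tag{1}
$$

### 3.3 Histogram Transforms

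Fix $\kappa>1$. As in Cui et al. (2021), a random histogram transform of bin width $h$ is

$$
H(x)=h^{-1}RSx+b .
$$

Here $R$ is uniform on $SO(d)$ and $b$ is uniform on $[0,1]^d$. The matrix $S=\mathrm{diag}(s_i)$ has $\log s_i$ uniform on $[0,\log\kappa]$. All these variables are independent. The partition $\pi_H$ consists of the *cells* $H^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. For $h\le1$, at most $Ch^{-d}$ of them meet $\mathcal X$.

Let $H_1,\dots,H_T$ be independent transforms, independent of the sample. Write $V_T$ for the linear space of sums $\sum_tg_t$, where $g_t$ is constant on each cell of $H_t$.

### 3.4 Gradient Boosting Histogram Transform

Let $\mathcal F_t$ be the set of densities on $\mathcal X$ that are constant on each cell of $H_t$ and take values in $[1/M,M]$. Let $E_T$ be the convex hull of $\mathcal F_1\cup\dots\cup\mathcal F_T$.

**Definition 1.** A GBHT estimator $f_{h,T}$ is any minimizer of $-\mathrm P_n\log g$ over $g\in E_T$.

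This is the estimator analyzed by Cui et al. (2021) at a given bin width, with the bounds $1/M$ and $M$ added to the definition. Their covering and variance estimates assume such bounds. Without a floor, the estimator can vanish on a set of positive probability, and its excess risk is then infinite.

## 4 Theoretical Results

**Assumption 1.** The density $f$ is not constant, satisfies $1/M<f<M$ on $\mathcal X$, and is the restriction of an infinitely differentiable function on $\mathbb R^d$.

Proposition 3 below provides a constant $h_0=h_0(f)\in(0,1]$. It equals $1$ when $f=1+\varepsilon\varphi$ with $\varphi$ fixed and $\varepsilon$ small. We call $(h,T)$ *admissible* if $n^{-1/d}\le h\le h_0$ and $T\ge1$. There is no upper limit on $T$. Define

$$
\Psi(n,h,T)=h^2T^{-\frac{d+1}{d}}+\frac{\min\{T,(nh^d)^{\frac d{2d+1}}\}}{nh^d}.
$$

### 4.1 Convergence Rates for GBHT

**Theorem 1.** Let Assumption 1 hold. For all large $n$ and every admissible $(h,T)$, with probability at least $1-2/n$, every GBHT estimator satisfies

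$$
\mathcal E(f_{h,T})\le(\log n)^C\,\Psi(n,h,T).
$$

The excess risk is bounded and $\Psi\ge1/n$, so the same bound holds in expectation.

### 4.2 Lower Bound for All Combinations of Histogram Transforms

**Theorem 2.** Let $f\in C^d(\mathcal X)$ be any non-constant function. There are constants $C,\ell_0$ such that, for all $h\in(0,1]$, $T\ge1$ and $\ell\ge\max\{\ell_0,\log T\}$, with probability at least $1-\ell^{-2}$,

$$
\inf_{g\in V_T}\|g-f\|_2^2\ge\ell^{-C}h^2T^{-\frac{d+1}d}.
$$

The theorem covers every iterate of Algorithm 1 in Cui et al. (2021), counting the initial histogram as one more transform. It also covers boosted histogram regression. Averaging leaves a squared fluctuation of order $h^2/T$, so fitting the histograms jointly gains at most a further factor $T^{1/d}$.

### 4.3 Lower Bound for GBHT

**Theorem 3.** Let Assumption 1 hold and fix $B\ge1$. For all large $n$ and every admissible $(h,T)$, with probability at least $1-(\log n)^{-B}$, every GBHT estimator satisfies

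$$
\mathcal E(f_{h,T})\ge(\log n)^{-CB}\,\Psi(n,h,T).
$$

Theorems 1 and 3 describe the whole learning curve. At fixed $h$, the function $\Psi$ falls until $T\asymp(nh^{d+2})^{d/(2d+1)}$. It then rises, and is flat from $T\asymp(nh^d)^{d/(2d+1)}$ on. For wide bins the two thresholds have the same order. This is consistent with the decrease followed by a plateau that Cui et al. observed.

**Corollary 1.** Under Assumption 1, up to logarithmic factors, the excess risk of GBHT with $T$ rounds and the best admissible bin width is

$$
\Psi^*(n,T)=\Big(n\cdot\min\{T,n^{\frac d{2d+1}}\}^{\frac{d-1}2}\Big)^{-\frac2{d+2}}\ \ge\ n^{-\frac{d+1}{2d+1}} .
$$

By a union bound in Theorem 3, the barrier $n^{-(d+1)/(2d+1)}$ also holds when $(h,T)$ is selected from polylogarithmically many admissible candidates by any data-dependent rule.

For $s>(d+1)/2$, the minimax rate $n^{-2s/(2s+d)}$ over an $s$-Hölder ball of densities around the uniform density is polynomially faster than this barrier. Such a ball contains densities with $h_0=1$. GBHT is therefore suboptimal on it for all $h\in[n^{-1/d},1]$ and all $T$.

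### 4.4 Comparison with the Base Learner and with Averaging

Let $\bar f_{h,T}$ be the average of the $T$ ordinary histogram estimators on the same partitions. The following calculation is classical in kind (Scott, 1985). Its condition at the boundary removes the boundary bias of averaging.

**Proposition 1.** Let Assumption 1 hold, and let $f$ equal a constant near $\partial\mathcal X$. For all sufficiently small $h$,

$$
\mathbb E\|\bar f_{h,T}-f\|_2^2\asymp h^4+h^2/T+1/(nh^d).
$$

With the best bin width, each method has squared error $(nG)^{-2/(d+2)}$ up to logarithms, where $G$ is the factor gained in sample size.

| Method | Gain $G$ | Best rate |
|---|---|---|
| One histogram | $1$ | $n^{-2/(d+2)}$ |
| Averaging | $\min\{T,n^{2/(d+4)}\}^{d/2}$ | $n^{-4/(d+4)}$ |
| GBHT | $\min\{T,n^{d/(2d+1)}\}^{(d-1)/2}$ | $n^{-(d+1)/(2d+1)}$ |

For $d=1$, boosting does not improve the rate of its base learner. Its best rate is worse than that of averaging for $d\le2$, equal for $d=3$, and better for $d\ge4$. With $T=n^\theta$, boosting has the better exponent if and only if $d\ge4$ and $\theta>2d/((d-1)(d+4))$.

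## 5 Conclusion

We have determined the excess risk of GBHT at smooth densities, up to logarithms, as a function of the sample size, the bin width and the number of rounds. Compared with averaging, joint fitting removes the bias $h^4$ and divides the fluctuation $h^2/T$ by $T^{1/d}$. In exchange, it multiplies the variance by $T$ until the convexity constraint takes effect. This exchange improves the best rate in dimension four and above.

The powers of the logarithm have not been optimized. Theorem 2 applies to every algorithm built on these histograms, whereas the sample error in Theorem 3 concerns the likelihood maximizer. We have not determined whether early stopping can lower it.

# Appendix

Section A states upper and lower bounds for the approximation error and the sample error. Section B contains all proofs.

## A Error Analysis

Except in Proposition 4 and Theorem 2, we take $n$ large and $(h,T)$ admissible, and write

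$$
\ell=(\log n)^B,\qquad p=\lceil\log n\rceil,\qquad m=nh^d,
$$

$$
U=\min\{T,m^{\frac d{2d+1}}\},\qquad v=U/m,\qquad a=h^2\min\{T,n\}^{-\frac{d+1}d}.
$$

Note that $v\ge1/n$. If $T>n$, then $a\le1/n$ and $v\ge n^{-2/3}$. Hence $\Psi\le a+v\le2\Psi$ in all cases.

For a random variable $Z$, put $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$. Markov's inequality gives

$$
\Pr\big(|Z|>e^4\|Z\|_{(p)}\big)\le n^{-4}. \tag{2}
$$

For $g\in V_T$, let $\|g\|_*$ be the infimum of $\sum_t\|g_t\|_\infty$ over all representations $g=\sum_tg_t$.

### A.1 Upper Bound for the Approximation Error Term

Let $u_A$ be the average of $u$ over $A$, and let $P_Hu=\sum_{A\in\pi_H}u_A\mathbf 1_A$. Put $K=\mathbb EP_H$.

In the next two lemmas $h=1$. The cells of $H$ are then translates of the parallelepiped $A_0$ spanned by $v_i=S^{-1}R^\top e_i$. Since $b$ is uniform, $K$ is convolution with an even, compactly supported probability density $k$, and

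$$
\hat k(\omega)=\mathbb E\frac{|\hat{\mathbf 1}_{A_0}(\omega)|^2}{|A_0|^2}=\mathbb E\prod_{i=1}^d\mathrm{sinc}^2(\omega\cdot v_i/2).
$$

For $\xi\ge1$, write $\Omega(\omega)=\min\{1+|\omega|,\xi\}$.

**Lemma 1.** Fix a multi-index $\alpha$ and a number $q>1$.

(i) We have $\hat k(\omega)\asymp(1+|\omega|)^{-d-1}$ and
$$|\partial^\alpha\hat k(\omega)|+\mathbb E|\partial^\alpha\hat{\mathbf 1}_{A_0}(\omega)|^2\lesssim(1+|\omega|)^{-d-1}.$$

(ii) Every cell $A$ with a vertex at the origin satisfies $\int\Omega^q|\partial^\alpha\hat{\mathbf 1}_A|^2\lesssim\xi^{q-1}$.

Let $\eta$ be a smooth even probability density supported in the unit ball. Let $\Lambda$ be convolution with $\xi^d\eta(\xi\,\cdot)$. By Lemma 1, $D=K^{-1}\Lambda$ is convolution with an even Schwartz function.

**Lemma 2.** For a fixed cell $A$, the random variable

$$
Y=\sum_{A'\in\pi_H}(1+\mathrm{dist}(A,A'))\,|(D\mathbf 1_{A'})_A|
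$$

satisfies $Y\lesssim\xi^d$ and $\mathbb EY^2\lesssim\xi^d$.

We return to general $h$. The next proposition shows that small corrections improve the Monte Carlo error $T^{-1/2}$.

**Proposition 2.** Let $T\le n$. Let $u$ be a bounded random function on $\mathbb R^d$, independent of the transforms, such that

$$
\|u_A-u_{A'}\|_{(p)}\le\beta\,(1+\mathrm{dist}(A,A')/h) \tag{3}
$$

for any two cells of any two transforms of bin width $h$. There is a fixed nonempty set $I\subset\{1,\dots,T\}$ such that, with probability at least $1-1/n$, some $e\in V_T$ satisfies

$$
\|e\|_*\le\beta/\ell,\qquad\Big\|\frac1{\#I}\sum_{t\in I}P_{H_t}u+e-Ku\Big\|_2\le\ell^C\beta\,T^{-\frac{d+1}{2d}}.
$$

**Proposition 3.** Under Assumption 1 there are $h_0,\varepsilon_0>0$ with the following property. With probability at least $1-1/n$, there is $g_0\in E_T$, depending only on the transforms, such that $\|g_0-f\|_2^2\le\ell^Ca$. Moreover, $g_0+e'\in E_T$ whenever $\int_{\mathcal X}e'=0$ and $\|e'\|_*\le\varepsilon_0/2$.

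### A.2 Lower Bound for the Approximation Error Term

Here $\mathbb B_r$ is the ball of radius $r$ about the origin.

**Proposition 4.** Let the bin width be a fixed constant. Let $u$ and its derivatives up to order $d$ be bounded by $C_0$ on $\mathbb B_3$, and let some directional derivative of $u$ be at least $c_0>0$ on $\mathbb B_1$. If $\ell\ge\max\{\ell_0,\log T\}$, then with probability at least $1-C\ell^{-3}$,

$$
\inf_{g\in V_T}\|g-u\|^2_{L_2(\mathbb B_3)}\ge\ell^{-C}T^{-\frac{d+1}d}.
$$

The constants depend only on $d,\kappa,C_0,c_0$ and the bin width.

### A.3 Upper Bound for the Sample Error Term

For a class $\mathcal G$ and independent random signs $\epsilon_i$, put

$$
\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{r\in\mathcal G}\Big|\frac1n\sum_i\epsilon_ir(x_i)\Big|.
$$

The transforms are held fixed in this expectation. We use the following standard facts (Boucheron et al., 2013).

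- **(F1)** If $\Phi(x,y)$ is $C$-Lipschitz in $y$ and $\Phi(x,0)=0$, then $\mathbb E\sup_{r\in\mathcal G}|(\mathrm P_n-\mathrm P)\Phi(\cdot,r(\cdot))|\lesssim\mathrm{Rad}(\mathcal G)$.
- **(F2)** The $L_2$ ball of radius $\delta$ in a linear space of dimension $N$ has $\mathrm{Rad}\lesssim\delta\sqrt{N/n}$.
- **(F3)** For a finite set $\mathcal Y\subset\mathbb R^n$, we have $\mathbb E\max_{y\in\mathcal Y}|\epsilon\cdot y|\le\max_y|y|\sqrt{2\log(2\#\mathcal Y)}$.
- **(F4)** Let $Z=\sup_\phi|(\mathrm P_n-\mathrm P)\phi|$, where $|\phi|\le C$ and $\mathrm P\phi^2\le C\delta^2$. With probability at least $1-1/n$, we have $Z\lesssim\mathbb EZ+\delta\sqrt{\log n/n}+\log n/n$.

**Proposition 5.** Let $g_0$ be a bounded function that does not depend on the sample. For $\delta>0$ and $1\le\lambda\le\sqrt n/U$,

$$
\mathrm{Rad}\{g-g_0:g\in E_T,\ \|g-g_0\|_2\le\delta\}\lesssim\delta\sqrt{\lambda v}+\lambda^{-\frac1{2d}}v\sqrt{\log n}.
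$$

### A.4 Lower Bound for the Sample Error Term

When the approximation error is negligible, some element of $E_T$ fits the sample noticeably better than $f$ does.

**Proposition 6.** Under Assumption 1 there are constants $\gamma,\gamma'$ with the following property. If $a\le\ell^{-\gamma'}v$, then with probability at least $1-C\ell^{-2}$, some $g\in E_T$ satisfies

$$
\mathrm P_n\log(g/f)\ge c\,\ell^{-\gamma-2}v.
$$

## B Proofs

### B.1 Proofs Related to Section A.1

**Proof of Lemma 1.** (i) Write $(\omega\cdot v_i)_i=RS^{-1}\omega=\varrho\,\theta$. Here $\varrho=|S^{-1}\omega|\asymp|\omega|$, and $\theta$ is a unit vector independent of $S$, uniform on the sphere if $d\ge2$.

Some coordinate of $\theta$ has modulus at least $d^{-1/2}$, and its factor in $\hat k$ is $O(|\omega|^{-2})$. On that part of the sphere the other coordinates have a bounded joint density. Each of their factors integrates to $O(|\omega|^{-1})$. This gives the upper bound for $\hat k$.

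For the lower bound, let $|\omega|$ be large. Restrict to the event that $|\theta_i|\le1/|\omega|$ for all $i\ge2$, which has probability $\gtrsim|\omega|^{1-d}$. There the product is at least $c|\omega|^{-2}\sin^2(\varrho\theta_1/2)$. Choose $j$ with $|\omega_j|\ge|\omega|/\sqrt d$. As a function of $s_j$, the number $\varrho$ is monotone with derivative of order $|\omega|$. Hence the average of the squared sine over $s_j$ is bounded below. For bounded $\omega$, it suffices that $\hat k$ is continuous and positive. Positivity holds because $\varrho$ has no atoms when $\omega\ne0$.

Finally, let $\chi\in C_c^\infty$ equal $1$ on the support of $k$ and on every $A_0$. Then $x^\alpha k=(x^\alpha\chi)k$, and likewise for $\mathbf 1_{A_0}$. So $\partial^\alpha\hat k$ and $\partial^\alpha\hat{\mathbf 1}_{A_0}$ are convolutions of $\hat k$ and $\hat{\mathbf 1}_{A_0}$ with a fixed Schwartz function. Minkowski's inequality gives the remaining bounds.

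(ii) The function $u=x^\alpha\mathbf 1_A$ satisfies $\int|u(x+y)-u(x)|^2dx\lesssim|y|$. Average over $|y|\le2^{-j}$ and apply Plancherel's identity to get $\int_{|\omega|\ge2^j}|\hat u|^2\lesssim2^{-j}$. Now sum over dyadic shells. ∎

**Proof of Lemma 2.** By translation invariance, let $A$ have a vertex at the origin. The symbol $\mu(\omega)=\hat\eta(\omega/\xi)/\hat k(\omega)$ of $D$ satisfies $|\partial^\alpha\mu|\lesssim\Omega^{d+1}$ by Lemma 1(i).

Put $F(y)=(D\mathbf 1_{y+A_0})_A$. Its Fourier transform is $\mu\,\hat{\mathbf 1}_A\overline{\hat{\mathbf 1}_{A_0}}/|A|$. The transform of $y^\alpha F$ is therefore bounded by a finite sum of terms

$$
C\,\Omega^{d+1}|\partial^{\alpha'}\hat{\mathbf 1}_A|\,|\partial^{\alpha''}\hat{\mathbf 1}_{A_0}|.
$$

By Cauchy–Schwarz and Lemma 1(ii), each term has integral $O(\xi^d)$. Thus $|F(y)|\lesssim\xi^d(1+|y|)^{-d-2}$, and summing over the lattice of cells gives $Y\lesssim\xi^d$.

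By Lemma 1(i), the expected square of each term is at most $C\Omega^{d+1}|\partial^{\alpha'}\hat{\mathbf 1}_A|^2$, whose integral is $O(\xi^d)$. Apply Cauchy–Schwarz to the lattice sum and average over its uniform shift. This gives

$$
\mathbb EY^2\lesssim\mathbb E\int(1+|y|)^{d+3}F(y)^2dy\lesssim\xi^d.\qquad∎
$$

**Proof of Proposition 2.** We bound the $p$-th moment of the error at each point $x$. Minkowski's inequality and (2) then give the bound in $L_2(\mathcal X)$. The pointwise bounds are invariant under scaling, so we prove them for $h=1$.

If $T\le\ell^{12}$, take $I=\{1\}$ and $e=0$. By (3), $\|(P_{H_1}u-Ku)(x)\|_{(p)}\le\beta$, which suffices.

Otherwise, form disjoint batches $I_0,\dots,I_{p-1}$ of size $q=\lfloor T/p\rfloor$. Let $K_j$ be the average of $P_{H_t}$ over $t\in I_j$, and put $\xi=(q/\ell^9)^{1/d}\ge1$.

*A moment inequality.* Let $\mathcal T$ be integration against a finite signed measure. Fix a cell $A$ and put

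$$
Y(H)=\sum_{A'\in\pi_H}(1+\mathrm{dist}(A,A'))|\mathcal T\mathbf 1_{A'}|.
$$

If $u$ satisfies (3) and is independent of batch $j$, then

$$
\|\mathcal T(K_j-K)u\|_{(p)}\lesssim\beta\Big(\sqrt{p\,\mathbb EY^2/q}+p\sup Y/q\Big). \tag{4}
$$

To see this, note that $K_j-K$ annihilates constants, and put $W_t=\mathcal TP_{H_t}(u-u_A)$. Given $u$, these variables are independent. By symmetrization and Khintchine's inequality, the left side of (4) is at most $Cq^{-1}\sqrt p\,\|\sum_tW_t^2\|_{(p/2)}^{1/2}$. Given the batch, (3) bounds the $p$-th moment norm of $W_t$ by $\beta Y(H_t)$. Minkowski's and Bernstein's inequalities now give

$$
\Big\|\sum_tW_t^2\Big\|_{(p/2)}\le\beta^2\Big\|\sum_tY(H_t)^2\Big\|_{(p/2)}\lesssim\beta^2\big(q\,\mathbb EY^2+p\sup Y^2\big).
$$

*The corrections.* Define

$$
u_0=u,\qquad r_j=(K-K_j)u_j,\qquad u_{j+1}=Dr_j .
$$

Each $u_j$ is independent of batch $j$. Since $Ku_{j+1}=\Lambda r_j$, telescoping gives

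$$
Ku-\sum_{j<p}K_ju_j=\sum_{j<p}(r_j-\Lambda r_j)+Ku_p. \tag{5}
$$

Put $\beta_j=\beta\ell^{-3j}$, and suppose that $u_j$ satisfies (3) with constant $\beta_j$. Apply (4) to $\mathcal Tr=(Dr)_A$. By Lemma 2,

$$
\|(u_{j+1})_A\|_{(p)}\le C\ell^{-4}\beta_j\le\beta_{j+1}/2
$$

for every cell $A$. In particular, $u_{j+1}$ satisfies (3) with constant $\beta_{j+1}$, and the induction continues.

Take $I=I_0$ and $e=\sum_{1\le j<p}K_ju_j$. In the original scale, at most $CTh^{-d}\le Cn^2$ cells meet $\mathcal X$, and those of batch $j$ are independent of $u_j$. By (2), we have $\|e\|_*\le C\sum_{j\ge1}\beta_j\le\beta/\ell$ with probability at least $1-Cn^{-2}$.

Next, apply (4) to $\mathcal Tr=(r-\Lambda r)(x)$, with $A\ni x$. Here $Y\le C$, and $Y=0$ unless $x$ lies within $1/\xi$ of a cell boundary. Hence $\mathbb EY^2\lesssim1/\xi$. Also $\|Ku_p(x)\|_{(p)}\le\beta_p\le\beta/n$. The moment norm of (5) at $x$ is therefore at most

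$$
C\beta\big(\sqrt{p/(q\xi)}+p/q+1/n\big)\le\ell^C\beta\,T^{-\frac{d+1}{2d}}.\qquad∎
$$

**Proof of Proposition 3.** Write $g^\circ=g-\int_{\mathcal X}g$. We first give a criterion for membership in $E_T$.

Let $g=\sum_tw_tq_t+e$, where the $w_t$ are convex weights and $q_t$ is constant on the cells of $H_t$. Suppose that $\|q_t-f\|_\infty\le\varepsilon_0$ and $\|e\|_*\le\varepsilon_0$. With $\lambda=\sqrt{\varepsilon_0}$,

$$
1+g^\circ=(1-\lambda)\sum_tw_t\Big(1+\frac{q_t^\circ}{1-\lambda}\Big)+\lambda\Big(1+\frac{e^\circ}\lambda\Big).
$$

Each bracket in the sum is within $C\lambda$ of $f$. The last bracket is a convex combination of single histograms within $4\lambda$ of $1$. All these functions integrate to one. Thus $1+g^\circ\in E_T$, provided $\varepsilon_0$ is small in terms of $M$ and the distance from the range of $f$ to $\{1/M,M\}$.

Extend $f$ so that $f-1\in C_c^\infty(\mathbb R^d)$. Put

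$$
u=1+K^{-1}(f-1),\qquad N_f=\int(1+|\omega|)^{d+2}|\widehat{f-1}(\omega)|\,d\omega .
$$

For $h\le1$, Lemma 1 gives $|1/\hat k(h\omega)-1|\lesssim h(1+|\omega|)^{d+1}$. Therefore, on all of $\mathbb R^d$,

$$
|u-f|\le ChN_f,\qquad|\nabla u|\le CN_f,
$$

where $C$ depends only on $d$ and $\kappa$. So (3) holds with $\beta=ChN_f$, and $|P_Hu-f|\le ChN_f$.

Take $h_0=\min\{1,\varepsilon_0/(CN_f)\}$. This equals $1$ for $f=1+\varepsilon\varphi$ with $\varepsilon$ small. Apply Proposition 2 to the first $\min\{T,n\}$ transforms, and let $g$ be the resulting approximation of $Ku=f$. Put $g_0=1+g^\circ$. Since $g_0-f=(g-f)^\circ$, the error bound follows. For large $n$ we have $\beta/\ell\le\varepsilon_0/2$, so the criterion applies to both $g$ and $g+e'$. ∎

### B.2 Proof Related to Section A.2

**Proof of Proposition 4.** A function in $V_T$ that follows the slope of $u$ must have jumps of total size at least a constant. We measure these jumps with thin test functions that barely respond to $u$ or to the other grids.

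Let $\gamma$ be a large constant. Until the last line of the proof, the exponents $C$ do not depend on $\gamma$. Since $V_T$ increases with $T$, we may assume $T\ge\ell^\gamma$, at the cost of a power of $\ell$ in the conclusion. Put

$$
\rho=\ell^{-2},\qquad\delta_0=(T\ell^\gamma)^{-1/d}.
$$

A *width* is a number $\delta=2^{-j}\delta_0\ge T^{-3}$ with $j\ge0$ an integer. There are $O(\ell)$ widths.

*Step 1: test functions.* In the coordinates $H_t(x)$, split each facet of the grid into congruent cubes of side $\asymp\rho$, in the same way for every facet and transform. Call their centers *sites*. We can arrange that every point of a facet is within $\rho/2$ of a site on that facet. For some constant $c_1\le1/4$, the ball of radius $2c_1\rho$ about a site meets only the two adjacent cells. Let $\Sigma_t$ be the set of sites of $H_t$ in $\mathbb B_2$. It has at most $\ell^C$ elements.

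Fix $\Theta\in C_c^\infty(-1,1)$ with $\Theta^{(d-1)}(0)=-1$. Let $\zeta_\rho$ be a fixed smooth radial probability density on $\mathbb R^{d-1}$, rescaled to have support radius $c_1\rho$. For $d=1$, set $\zeta_\rho=1$. For a site $\sigma$ with unit normal $\nu$, define

$$
w_{\sigma,\delta}(\sigma+y\nu+z)=\delta^{-1}\Theta^{(d)}(y/\delta)\,\zeta_\rho(z),\qquad z\perp\nu .
$$

This function has integrals $1$ and $-1$ on the two sides of the facet. Hence, if $g_t$ is constant on the cells of $H_t$, then $\langle g_t,w_{\sigma,\delta}\rangle$ is its jump at $\sigma$.

For each $j\le d$ we can write $w_{\sigma,\delta}=\delta^j\partial_\nu^jW_j$. The tangential derivatives of $W_j$ of order $i$ have $L_1$ norm $O(\rho^{-i})$. Integration by parts and direct calculation give

$$
|\langle u,w_{\sigma,\delta}\rangle|\lesssim\delta^d,\qquad\int w_{\sigma,\delta}^2\le\ell^C/\delta. \tag{6}
$$

*Step 2: interaction between two grids.* For $t\ne t'$, put

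$$
X_{t,t'}(\delta)=\sum_{\sigma\in\Sigma_t}\ \sum_{A\in\pi_{H_{t'}}}|\langle w_{\sigma,\delta},\mathbf 1_A\rangle|.
$$

We claim that, for all widths $\delta,\delta'$,

$$
\mathbb E[X_{t,t'}(\delta)\mid H_{t'}]\le\ell^C\delta^d, \tag{7}
$$

$$
\mathbb E\sum_{\sigma\in\Sigma_t,\ \sigma'\in\Sigma_{t'}}|\langle w_{\sigma,\delta},w_{\sigma',\delta'}\rangle|\le\ell^C\delta^{d-1}. \tag{8}
$$

Given the linear part of $H_t$, its sites form at most $\ell^C$ uniformly shifted lattices of covolume $\asymp1$. Averaging over the shift turns each lattice sum into the $L_1$ norm of a convolution, with one factor reflected. Only boundedly many cells $A$ contribute. For $d\ge2$, each normal $\nu$ has a bounded density on the sphere. It therefore suffices to bound the averages over $\nu$ of $\|w*\mathbf 1_A\|_{L_1}$ and $\|w*w'\|_{L_1}$.

Up to a translation, $\mathbf 1_A/|A|$ is the convolution of the uniform distributions $\mu_i$ on the edges $[0,v_i]$ of $A$. Write $v_i=(\nu\cdot v_i)\nu+v_i^\perp$. For smooth $W$,

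$$
(\nu\cdot v_i)\,\mu_i*\partial_\nu W=W-W(\cdot-v_i)-\mu_i*\partial_{v_i^\perp}W .
$$

Apply this identity once for each $i$ with $|\nu\cdot v_i|>\delta/\rho$. The result is

$$
\|w*\mathbf 1_A\|_{L_1}\lesssim\prod_{i=1}^d\min\Big\{1,\frac\delta{\rho|\nu\cdot v_i|}\Big\}.
$$

The $v_i$ form a uniformly well-conditioned basis. Thus one of the numbers $|\nu\cdot v_i|$ is bounded below, and on that part of the sphere the others have a bounded joint density. The average of the product is $O((\delta/\rho)^d\log^{d-1}(1/\delta))$. Since $\log(1/\delta)\le3\ell$, this proves (7).

For $d=1$, (8) follows from $\|w*w'\|_{L_1}\le C$. For $d\ge2$, let $\vartheta$ be the angle between the normals $\nu$ and $\nu'$. Choose a unit vector $z\perp\nu'$ with $\nu\cdot z=\sin\vartheta$, so that $\sin\vartheta\,\partial_\nu=\partial_z-\partial_{z^\perp}$. The first derivative is tangential for $w'$ and the second is tangential for $w$. Using this identity $d$ times gives

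$$
\|w*w'\|_{L_1}\lesssim\min\{1,\delta/(\rho\sin\vartheta)\}^d .
$$

The spherical average of this bound is $O((\delta/\rho)^{d-1})$, which proves (8).

*Step 3: a width for each grid.* Let $\delta_t$ be the largest width such that $X_{t,t'}(\delta_t)\le\ell^{-3}$ for all $t'\ne t$. By (7), a given width $\delta$ fails this test with probability at most $\ell^CT\delta^d$. The smallest width is below $2T^{-3}$, so all $\delta_t$ exist with probability at least $1-\ell^C/T$. Reading $\delta_t^{-1}$ as zero when $\delta_t$ does not exist, we also have

$$
\mathbb E\,\delta_t^{-1}\le\delta_0^{-1}+\sum_\delta2\ell^CT\delta^{d-1}\le2\delta_0^{-1}.
$$

Call the functions $w_{\sigma,\delta_t}$, $\sigma\in\Sigma_t$, the selected functions. For large $\gamma$, the following three properties hold with probability at least $1-C\ell^{-3}$.

(a) *For every $t'$, we have $\sum_{t\ne t'}X_{t,t'}(\delta_t)\le1/\ell$.* Each summand is at most

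$$
\bar X_t=\min\Big\{\ell^{-3},\sum_\delta X_{t,t'}(\delta)\Big\}.
$$

Given $H_{t'}$, the $\bar X_t$ are independent, and by (7) their means sum to at most $\ell^{C-\gamma}\le\ell^{-3}$. Hence $\mathbb E\exp(\ell^3\sum_t\bar X_t)\le e^2$. So $\sum_t\bar X_t$ exceeds $1/\ell$ with probability at most $e^{2-\ell^2}$. Take a union bound over the $T\le e^\ell$ values of $t'$.

(b) *The sum $\Gamma$ of $|\langle w,w'\rangle|$ over all ordered pairs of selected functions is at most $\ell^CT/\delta_0$.* For pairs from one grid, use (6) and Cauchy–Schwarz. For pairs from different grids, sum (8) over all pairs of widths. The total has expectation at most $\ell^C(T/\delta_0+T^2\delta_0^{d-1})\le2\ell^CT/\delta_0$. Now apply Markov's inequality.

(c) *No site in any $\Sigma_t$ lies within $T^{-3}$ of a cell boundary of another grid.* This fails with probability at most $\ell^CT^2T^{-3}$.

*Step 4: bounding the jumps.* Assume (a)–(c). Let $g=\sum_tg_t\in V_T$ and $\varepsilon=\|g-u\|_{L_2(\mathbb B_3)}$. We may assume $\varepsilon\le1$.

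Let $J_t(r)$ be the largest absolute jump of $g_t$ across a facet meeting $\mathbb B_r$, or zero if there is no such facet. Put $J(r)=\sum_tJ_t(r)$. For $r\le2$, a generic segment in $\mathbb B_r$ crosses boundedly many facets of $H_t$. So the oscillation of $g_t$ on $\mathbb B_r$ is at most $CJ_t(r)$.

Let $1\le r\le2-\rho$. For each $t$ with $J_t(r)>0$, choose a selected function $w_t$ supported in $\mathbb B_{r+\rho}$ with $|\langle g_t,w_t\rangle|=J_t(r)$. Since $\int w_t=0$,

$$
J_t(r)\le|\langle g-u,w_t\rangle|+|\langle u,w_t\rangle|+C\sum_{t'\ne t}J_{t'}(r+\rho)\,X_{t,t'}(\delta_t).
$$

For every choice of signs, $\sum_t\pm w_t$ has $L_2$ norm at most $\sqrt\Gamma$. Summing over $t$ and using (6) and (a), we obtain

$$
J(r)\le\varepsilon\sqrt\Gamma+C\ell^{-\gamma}+\tfrac12J(r+\rho). \tag{9}
$$

By (c), $g$ is constant on each half of the ball of radius $T^{-3}$ about a site. The difference of the two values is the jump at that site. Since $\|g\|_{L_2(\mathbb B_3)}\le C$, this gives the crude bound $J(3/2)\lesssim T^{1+3d/2}\le e^{C\ell}$. Iterating (9) a total of $\lfloor\ell^2/2\rfloor$ times yields

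$$
J(1)\le2\varepsilon\sqrt\Gamma+C\ell^{-\gamma}.
$$

Finally, let $\partial$ be the directional derivative in the hypothesis, and let $\chi$ be a smooth probability density supported in $\mathbb B_1$. Since $\int\partial\chi=0$,

$$
c_0\le-\int u\,\partial\chi\le C\varepsilon+\sum_t\Big|\int g_t\,\partial\chi\Big|\le C\varepsilon+CJ(1).
$$

For large $\ell$ this forces $\varepsilon^2\gtrsim1/(1+\Gamma)$. By (b) and the definition of $\delta_0$, we conclude that $\varepsilon^2\ge\ell^{-C}T^{-(d+1)/d}$. ∎

### B.3 Proof Related to Section A.3

**Proof of Proposition 5.** Fix one $g_1\in E_T$ with $\|g_1-g_0\|_2\le\delta$. The single function $g_1-g_0$ contributes $O(\delta/\sqrt n)$. So it suffices to treat the differences $g-g_1$, which have norm at most $2\delta$.

If $T\le\lambda U$, then $\dim V_T\lesssim\lambda Uh^{-d}=\lambda nv$, and (F2) applies.

Otherwise $U=m^{d/(2d+1)}$. Put $\varrho=(\lambda U)^{-1/d}\ge n^{-1/2}$. Divide $\mathcal X$ into equal small cubes of side $\asymp\varrho h$, and let $\Pi$ be averaging over these cubes. The operator $\Pi$ is an orthogonal projection of rank $O(\lambda nv)$. By (F2), the functions $\Pi(g-g_1)$ contribute $O(\delta\sqrt{\lambda v})$.

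It remains to bound the complexity of the functions $g-\Pi g$. By convexity, $g$ may be taken to be a single histogram with values in $\{0,M\}$. Moreover, $\Pi$ is an average of operators $\Pi_y$, where $\Pi_y$ evaluates $g$ at the same relative position $y$ in each small cube. So it suffices to treat $g-\Pi_yg$ for fixed $y$.

Consider any $q$ points of $\mathcal X$. Each coordinate of $H$ has $d+1$ parameters. Its integer parts at these points are determined by the signs of $O(q/h)$ affine functions of the parameters. The points can therefore be assigned to cells in at most $(Cq/h)^{d(d+1)}$ ways, over all transforms. We use this count twice.

First, $g-\Pi_yg$ vanishes outside the union $G_H$ of those small cubes whose vertices do not all lie in one cell. At most $C/h$ grid hyperplanes meet $\mathcal X$, so $\mathrm P(G_H)\lesssim\varrho$. There are at most $n^C$ different sets $G_H$. Bernstein's inequality gives

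$$
\mathbb E\sup_H\mathrm P_n(G_H)\lesssim\varrho+\log n/n\lesssim\varrho .
$$

Second, given the sample, the vector $((g-\Pi_yg)(x_i))_{i\le n}$ takes at most $n^C2^{Ch^{-d}}$ values. Its squared norm is at most $M^2n\sup_H\mathrm P_n(G_H)$. By (F3), the contribution is at most

$$
C\sqrt{\varrho\,h^{-d}\log n/n}=C\lambda^{-\frac1{2d}}\sqrt{U^{-1/d}m^{-1}\log n}=C\lambda^{-\frac1{2d}}v\sqrt{\log n}.\qquad∎
$$

### B.4 Proof Related to Section A.4

**Proof of Proposition 6.** We first check that

$$
nv=Uh^{-d}\ge n^{\frac d{2d+1}}\ge n^{1/3}. \tag{10}
$$

If $U=m^{d/(2d+1)}$, this follows from $h\le1$. If $U=T$, then $a\le v$ gives $T^{(2d+1)/d}\ge nh^{d+2}\ge nh^{2d+1}$, which is (10).

*Step 1: a perturbation that follows the sample.* We choose functions $\phi_1,\dots,\phi_N$ with disjoint supports of volume $O(1/N)$, such that

$$
\int\phi_z=0,\qquad\|\phi_z\|_2=1,\qquad\|\phi_z\|_\infty\lesssim\sqrt N .
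$$

The choice depends on a constant $\gamma\ge2$, which is fixed in Step 2.

- *Case $U<\ell^\gamma$.* By (10), $h$ is small. Take $N=\lfloor h^{-d}/4\rfloor$ disjoint pairs of cells of $H_1$ inside $\mathcal X$. Let $\phi_z$ be the normalized difference of the two indicators in a pair.
- *Case $U\ge\ell^\gamma$.* Put $\xi=(U/\ell^\gamma)^{1/d}\ge1$, and divide $\mathcal X$ into $N=\lceil\xi/h\rceil^d$ equal cubes. In each cube, place a rescaled copy of one fixed mean-zero function in $C_c^\infty((0,1)^d)$.

In both cases $c\,\ell^{-\gamma}nv\le N\le n$. Define

$$
\theta_z=\mathrm P_n(\phi_z/f),\qquad\Delta=\sum_z\theta_z\phi_z,\qquad Q=\sum_z\theta_z^2=\mathrm P_n(\Delta/f).
$$

Given the transforms, the vectors $(\phi_z(x_i)/f(x_i))_z$ are independent and centered. Their squared norm is $O(N)$, and their covariance matrix is diagonal with entries $\asymp1$. Thus

$$
\mathbb EQ\asymp N/n,\qquad\mathrm{Var}\,Q\lesssim N^2/n^3+N/n^2 .
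$$

Chernoff's inequality shows that, with probability at least $1-1/n$, every support has empirical mass at most $C\ell/N$. Combining this with Chebyshev's inequality and (10), we get, with probability at least $1-\ell^{-2}$,

$$
Q\ge c\,\ell^{-\gamma}v,\qquad\|\Delta\|_\infty\le C\ell,\qquad\mathrm P_n\Delta^2\le C\ell Q. \tag{11}
$$

*Step 2: realizing the perturbation with histograms.* We claim that, outside a further event of probability $2/n$, there is $\tilde\Delta\in V_{\lceil U\rceil}$ with

$$
\int_{\mathcal X}\tilde\Delta=0,\qquad\|\tilde\Delta\|_*\le C\ell,\qquad\|\tilde\Delta-\Delta\|_2^2\le\ell^{-2\gamma-8}v. \tag{12}
$$

In the first case, take $\tilde\Delta=\Delta$.

In the second case, put $u=K^{-1}\Delta$, which depends only on the sample. To bound $u_A$, consider any $\phi=\sum_z\alpha_z\phi_z$ with $\sum_z\alpha_z^2=1$, and rescale space so that the bin width is $1$. The bumps then have side $\asymp1/\xi$ and disjoint supports. Hence

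$$
\int(1+|\omega|/\xi)^{2d+2}|\hat\phi|^2\lesssim h^{-d}.
$$

Lemma 1(i) gives $1/\hat k\lesssim\Omega^{d+1}(1+|\omega|/\xi)^{d+1}$. By Cauchy–Schwarz and Lemma 1(ii),

$$
|(K^{-1}\phi)_A|^2\lesssim h^{-d}\int\Omega^{2d+2}|\hat{\mathbf 1}_A|^2\lesssim h^{-d}\xi^{2d+1}.
$$

Return to the original scale and put $\psi=\sum_z(K^{-1}\phi_z)_A\,\phi_z$. By duality, $\|\psi\|_2^2\lesssim h^{-d}\xi^{2d+1}$. Also $\|\psi\|_\infty\lesssim\sqrt n\,\|\psi\|_2$ and $u_A=(\mathrm P_n-\mathrm P)(\psi/f)$. Bernstein's inequality gives $\|u_A\|_{(p)}\le\beta/2$ for every cell $A$, where

$$
\beta^2=C\ell^2\xi^{2d+1}/m=C\ell^{2-2\gamma-\gamma/d}\,U^{\frac{2d+1}d}/m\le1 .
$$

Apply Proposition 2 with the first $\lceil U\rceil$ transforms, and subtract the mean of the result to obtain $\tilde\Delta$. By (2) and a union bound over the cells, $\|\tilde\Delta\|_*\le C$. The squared error is at most

$$
\ell^C\beta^2U^{-\frac{d+1}d}\le\ell^{C_1-2\gamma-\gamma/d}v,
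$$

where $C_1$ does not depend on $\gamma$. The choice $\gamma=d(C_1+8)$ proves (12).

*Step 3: the gain in likelihood.* Let $\tau=\ell^{-2}$, and take $g_0$ from Proposition 3. By (12), $g=g_0+\tau\tilde\Delta$ belongs to $E_T$. Write

$$
g-f=\tau\Delta+r_0+r_1,\qquad r_0=g_0-f,\qquad r_1=\tau(\tilde\Delta-\Delta).
$$

Both remainders integrate to zero. Since $g/f\ge M^{-2}$, Taylor's formula and (11) give

$$
\mathrm P_n\log\frac gf\ge\tau Q-C\tau^2\ell Q-C\sum_{j=0}^1\Big(\Big|\mathrm P_n\frac{r_j}f\Big|+\mathrm P_nr_j^2\Big). \tag{13}
$$

The function $r_1$ is bounded by $1$ and has $L_2$ norm at most $\tau\ell^{-\gamma-4}\sqrt v$. It lies in $V_{\lceil U\rceil}+\mathrm{span}\{\phi_z\}$, a space of dimension $O(nv)$ that does not depend on the sample. Apply (F1) to $y/f(x)$ and to $\min\{y^2,1\}$, and then use (F2) and Markov's inequality. With probability at least $1-C\ell^{-2}$, the term $j=1$ in (13) is at most $C\tau\ell^{-\gamma-2}v$.

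The function $r_0$ does not depend on the sample, and $\|r_0\|_2^2\le\ell^{C-\gamma'}v$. With probability at least $1-C\ell^{-2}$, the term $j=0$ is at most

$$
\ell\|r_0\|_2/\sqrt n+\ell^2\|r_0\|_2^2\le\ell^{C-\gamma'/2}v.
$$

For large $\gamma'$, this is at most $\tau\ell^{-\gamma-2}v$ as well.

By (11), the right side of (13) is therefore at least $\tau Q/2\ge c\,\ell^{-\gamma-2}v$. ∎

### B.5 Proofs Related to Section 4

For a density $g_0$ with values in $[1/M,M]$ that does not depend on the sample, put

$$
Z(g_0,\delta)=\sup\{|(\mathrm P_n-\mathrm P)\log(g/g_0)|:g\in E_T,\ \|g-g_0\|_2\le\delta\}.
$$

The logarithm is Lipschitz on $[1/M,M]$. By (F1), $\mathbb EZ(g_0,\delta)$ obeys the bound of Proposition 5.

**Proof of Theorem 1.** Take $B=1$ and $g_0$ from Proposition 3. Put $\delta^2=C_2(\|g_0-f\|_2^2+v\log n)$ with $C_2$ large. By (F4) and Proposition 5 with $\lambda=1$, with probability at least $1-1/n$,

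$$
Z(g_0,\delta)\lesssim\delta\sqrt{v\log n}+v\log n .
$$

Suppose that $\|f_{h,T}-g_0\|_2\ge\delta$. Choose $g$ on the segment between these two densities with $\|g-g_0\|_2=\delta$. Concavity gives $\mathrm P_n\log(g/g_0)\ge0$. By (1),

$$
Z(g_0,\delta)\ge\mathcal E(g)-\mathcal E(g_0)\ge c\delta^2-C\|g_0-f\|_2^2 .
$$

The two displays contradict each other when $C_2$ is large. Hence $\mathcal E(f_{h,T})\lesssim\delta^2\le\ell^C(a+v)$. ∎

**Proof of Theorem 2.** There is a ball in $\mathcal X$, of some radius $r_0$, on which a directional derivative of $f$ is at least $c_0>0$. It contains at least $ch^{-d}$ disjoint balls of radius $r_0h$.

Put $\varrho=r_0h/3$. For one of these small balls, with center $x$, define

$$
u(y)=\frac{f(x+\varrho y)-f(x)}\varrho,\qquad y\in\mathbb B_3 .
$$

In the variable $y$, the partitions have the law of Section 3.3 with the fixed bin width $3/r_0$. The space $V_T$ contains the constants, and $u$ satisfies the hypotheses of Proposition 4 uniformly in $x$ and $h$. Thus, with probability at least $1-C\ell^{-3}$, every $g\in V_T$ has squared error at least $\varrho^{d+2}\ell^{-C}T^{-(d+1)/d}$ on this ball.

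By Markov's inequality, this holds for at least half of the balls with probability at least $1-2C\ell^{-3}\ge1-\ell^{-2}$. Summing over those balls proves the theorem. ∎

**Proof of Theorem 3.** If $a>\ell^{-\gamma'}v$, then $T\le n$. Theorem 2 and (1) give

$$
\mathcal E(f_{h,T})\ge\ell^{-C}a\ge\ell^{-C-\gamma'}\Psi/2 .
$$

Otherwise Proposition 6 applies. With probability at least $1-C\ell^{-2}$,

$$
\mathrm P_n\log(f_{h,T}/f)\ge c\,\ell^{-\gamma-2}v. \tag{14}
$$

Take $\lambda=\ell^{2d(\gamma+6)}$ and $\delta^2=\ell^{-2\gamma-10}v/\lambda$. Since $U\le n^{d/(2d+1)}$, we have $\lambda\le\sqrt n/U$ for large $n$. Proposition 5 gives $\mathbb EZ(f,\delta)\lesssim\ell^{-\gamma-5}v$. So $Z(f,\delta)\le\ell^{-\gamma-3}v$ with probability at least $1-C\ell^{-2}$.

On this event, every $g\in E_T$ with $\|g-f\|_2\le\delta$ satisfies

$$
\mathrm P_n\log(g/f)\le Z(f,\delta)-\mathcal E(g)\le\ell^{-\gamma-3}v .
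$$

By (14), no such $g$ is a GBHT estimator. Hence $\mathcal E(f_{h,T})\gtrsim\delta^2\ge\ell^{-C}\Psi$. In both cases the failure probability is at most $C\ell^{-2}\le1/\ell$. ∎

**Proof of Corollary 1.** By Theorems 1 and 3, it suffices to minimize $\Psi$ over $h$. Put

$$
T_1=\min\{T,n^{\frac d{2d+1}}\},\qquad h_1=\big(T_1^{\frac{2d+1}d}/n\big)^{\frac1{d+2}}\le1 .
$$

Then $\Psi^*=h_1^2T_1^{-(d+1)/d}=T_1/(nh_1^d)$. Since $U\le T_1\le T$, the admissible choice $h=h_0h_1$ gives $\Psi\lesssim\Psi^*$.

Conversely, if $U<T$, then $v=U^{-(d+1)/d}\ge T_1^{-(d+1)/d}\ge\Psi^*$. If $U=T$, then $T=T_1$. In that case the first term of $\Psi$ is at least $\Psi^*$ when $h\ge h_1$, and the second is at least $\Psi^*$ when $h\le h_1$. ∎

**Proof of Proposition 1.** Subtract from $f$ its value near the boundary, and extend the result by zero to a function $f_0\in C_c^\infty(\mathbb R^d)$. For small $h$, the function $f_0$ vanishes on every cell that crosses $\partial\mathcal X$. The expected squared bias given the transforms is therefore

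$$
(1-T^{-1})\|Kf_0-f_0\|_2^2+T^{-1}\langle f_0-Kf_0,f_0\rangle .
$$

Since $k$ is an even, compactly supported probability density, $1-\hat k(\omega)\asymp\min\{1,|\omega|^2\}$. By Plancherel's identity, the display is of order $h^4+h^2/T$.

Given the transforms, $\bar f_{h,T}=n^{-1}\sum_ik_T(\cdot,x_i)$, where $k_T(\cdot,x)$ is the average of the uniform densities on the $T$ clipped cells containing $x$. The integrated variance is

$$
n^{-1}\big(\mathbb E\|k_T(\cdot,x_1)\|_2^2-O(1)\big).
$$

Each $k_T(\cdot,x)$ is supported within $Ch$ of $x$, so its squared norm is at least $ch^{-d}$. By convexity, the expected squared norm is at most $M$ times the largest number of cells of one partition that meet $\mathcal X$, which is $O(h^{-d})$. For small $h$, the variance is thus of order $1/(nh^d)$. ∎
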